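\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Setting}{Setting}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Algorithm}{Algorithm}

\def\d{{\mathrm{d}}}
\def\sE{{\mathbb{E}}}
\def\sP{{\mathbb{P}}}
\def\sR{{\mathbb{R}}}
\def\sN{{\mathbb{N}}}
\def\cF{\mathcal{F}}
\def\cM{\mathcal{M}}
\def\cL{\mathcal{L}}
\def\cA{\mathcal{A}}
\def\cO{\mathcal{O}}
\def\eps{\varepsilon}
\def\Reg{\textnormal{Reg}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{The limits of entropy scheduling for continuous-time\\ linear-quadratic reinforcement learning}
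\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Szpruch, Treetanthiploet and Zhang proposed two entropy-regularised algorithms for episodic linear-quadratic (LQ) reinforcement learning (RL), one with an exploration reward and one with a proximal policy update. They scheduled the regularising weights so that both have expected regret of order $\sqrt N$ over $N$ episodes. We determine how far a change of schedule can improve this rate when the model has an isolated uninformative parameter, that is, one whose optimal policy does not identify the dynamics. For the exploration reward the answer is $N^{5/12}$. At the uninformative parameter, every bounded schedule, even a data-dependent one, has expected regret at least $N^{5/12}$, and regret at least $N^{1/3}$ with high probability. Under an orthogonality condition, we find the order of both the expected and the typical regret for every nonincreasing schedule, and both exponents are attained. For the proximal update we give an example, satisfying the same conditions, in which no polynomially increasing schedule improves on $\sqrt N$. All rates hold up to logarithmic factors. The proofs rest on the local time of the estimator.

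\medskip
\noindent\textbf{Key words.} Continuous-time reinforcement learning, linear-quadratic, entropy regularisation, proximal policy update, regret lower bound, local time

\medskip
\noindent\textbf{AMS subject classifications.} 62L05, 49N10, 93E35, 60J55

\section{Introduction}

In episodic reinforcement learning (RL), an agent controls the same unknown system repeatedly. Its regret is the total cost it pays in excess of an agent who knows the system. Entropy regularisation, developed for continuous-time problems in \cite{wzz}, makes the agent's actions random and reduces the design of exploration to the choice of one sequence of weights, called the \emph{schedule}.

\paragraph{Scheduling the regulariser.}
Szpruch, Treetanthiploet and Zhang \cite{stz} study this choice for scalar linear-quadratic (LQ) problems with unknown drift. Their first algorithm rewards entropy, with a weight $\varrho_m$ of order $m^{-1/2}\ln m$ after the $m$-th episode. Their second penalises the relative entropy between consecutive policies, with a weight of order $m^{1/2}\ln m$. For each fixed true parameter, they bound the expected regrets over $N$ episodes by $\cO(\sqrt N\ln N)$ and $\cO(\sqrt N\ln N\ln\ln N)$, respectively.

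These schedules balance two upper bounds in which only the injected noise is credited with producing information. Two questions remain: A) What is the smallest regret that any schedule can give? B) Are the two regularisers equally good?

The hard case is an \emph{uninformative} parameter, whose optimal control is a constant multiple of the state. State and control are then collinear, so optimal play does not identify the drift. If the true parameter is known not to be of this kind, logarithmic regret is possible \cite{basei}.

\paragraph{Main contributions.}
We address both questions for models with one nondegenerate uninformative parameter $\theta^\circ$. All rates are up to logarithmic factors.

\begin{itemize}
\item With the exploration reward, the expected regret at $\theta^\circ$ is at least $N^{5/12}$ for every bounded schedule. The schedule may depend on the data, on $N$, and on $\theta^\circ$ itself (Theorem \ref{thm:lower}).

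\item This bound is sharp. Under an orthogonality condition, for every deterministic nonincreasing schedule, the regret at $\theta^\circ$ is typically of order
\begin{equation}\label{eq:L}
L_N\coloneqq\sum_{m=0}^{N-1}\varrho_m+\Big(\sqrt N+\sum_{m=0}^{N-1}\sqrt{\varrho_m}\Big)^{2/3},
\end{equation}
and its expectation is of order $L_N+N^{1/4}L_N^{1/2}$. At every other parameter the expected regret is of order $1+\sum_{m<N}\varrho_m$ (Theorem \ref{thm:exact}). In particular, the schedule $\varrho_m=1/(m+1)$ improves the rate $\sqrt N$ of \cite{stz} to at most $N^{5/12}$ at every parameter.

\item The proximal update does not share this improvement. In an example with constant coefficients, covered by the previous two results, no polynomially increasing schedule gives regret below $\sqrt N$ at $\theta^\circ$ (Theorem \ref{thm:prox}).
\end{itemize}

\paragraph{Related works.}
For episodic continuous-time problems, logarithmic regret under an identifiability condition is proved in \cite{basei}, and square-root regret without it in \cite{stz21,stz}. The square-root lower bounds we know of are local minimax bounds, in which the hard parameter may move with $N$. See \cite{cassel,sf,zs,liu} for discrete-time LQ control and \cite{jia} for an episodic continuous-time model with unknown control gain. We take the word ``uninformative'' from \cite{zs}. For a scalar repeated decision model, \cite{gradina} computes the effect of the noise schedule on the local minimax constant. These results do not determine the regret at a fixed uninformative parameter.

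Closest in aim is the work of Wang and Janson \cite{wj}. They find the exact regret asymptotics of noisy certainty equivalence at a fixed discrete-time LQ system, for slowly decaying noise whose own cost dominates the regret. Our new exponents arise in the opposite regime, where most of the information and most of the regret come from the errors of the estimator. That a least squares estimate can stall near an uninformative action is the classical phenomenon of incomplete learning \cite{lr,kz}. We quantify how long it stalls. To our knowledge, the law \eqref{eq:L}, the exponent $5/12$ and the separation between the two regularisers are new.

The martingale inequalities we use are classical \cite{rs,burk}. Occupation times of a controlled martingale also appear, for another purpose, in \cite{jia}. The analysis of the proximal update uses a logarithmic Lyapunov function with an angular correction, an idea due to Khasminskii \cite{khas}, on the time scale known from nilpotent linear systems \cite{pw}.

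\paragraph{Organisation of the paper:}
Section \ref{sec:main} recalls the algorithms and states the results. Section \ref{sec:est} analyses the estimator and proves the key occupation estimate. Section \ref{sec:regret} proves the three theorems.

\paragraph{Notation:}
The constants $c,C>0$ may change from line to line and never depend on $N$. We write $U\asymp V$ if $cV\le U\le CV$. We write $U\lesssim V$ if there is $C$ such that, for all $N\ge C$,
\[
U\le(\ln N)^C\,V\quad\text{with probability at least }1-CN^{-2}.
\]
If $U$ and $V$ carry an episode or time index, the inequality is required simultaneously for all its values in $[0,N]$. We write $U\approx V$ if $U\lesssim V\lesssim U$. For deterministic quantities, these are inequalities up to logarithmic factors for large $N$.

\section{Problem formulation and main results}\label{sec:main}

\subsection{LQ-RL with entropy-regularised policies}

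We use the model of \cite{stz}, with time rescaled so that the horizon is $1$.

\paragraph{LQ control.}
For $\theta=(A,B)\in\sR^{1\times2}$ and a feedback policy $\phi$, the state and the cost are
\begin{gather}
\d X_t=(AX_t+B\phi(t,X_t))\,\d t+\bar\sigma_t\,\d W_t,\quad X_0=x_0,\label{eq:state}\\
J^\theta(\phi)=\sE\Big[\int_0^1f(t,X_t,\phi(t,X_t))\,\d t+g(X_1)\Big],\notag
\end{gather}
where $f(t,x,u)=Q_tx^2+2S_txu+R_tu^2+2p_tx+2q_tu$ and $g(x)=Mx^2+2\bar mx$.

\begin{Assumption}\label{H1}
The functions $\bar\sigma,Q,S,R,p,q$ are continuous on $[0,1]$, with $\bar\sigma>0$, $R>0$ and $Q\ge S^2/R$. Moreover $M\ge0$.
\end{Assumption}

The optimal policy is $\phi^\theta(t,x)=K_tx+k_t$, where $K=-(BP+S)/R$, $k=-(B\eta+q)/R$ and
\begin{equation}\label{eq:riccati}
P'+2AP-RK^2+Q=0,\quad P_1=M;\qquad \eta'+(A+BK)\eta+p+qK=0,\quad \eta_1=\bar m
\end{equation}
(see \cite[Section 2.1]{stz}). These equations are polynomial in $\theta$ and solvable on $[0,1]$ for every $\theta$. Hence $(K,k)$ is a smooth function of $\theta$ in the supremum norm.

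\paragraph{Episodic learning.}
The true parameter $\theta^\star$ is unknown. In episode $m$ the agent picks an affine policy $\phi^m$ and a temperature $\tau_m\ge0$, and executes the corresponding Gaussian relaxed policy as
\[
\varphi^m(t,x)=\phi^m(t,x)+\lambda^m_t\xi^m_t,\qquad(\lambda^m_t)^2=\tau_m/(2R_t).
\]
Here $\xi^m$ takes independent standard normal values on the cells of a deterministic grid of $[0,1]$. The agent observes the solution $X^m$ of \eqref{eq:state} with parameter $\theta^\star$, policy $\varphi^m$ and Brownian motion $W^m$. All the $W^m$ and $\xi^m$ are independent. Let $\cF_m$ be generated by $(X^n,\xi^n)_{n\le m}$, and let $\sE_m$ and $\sP_m$ denote conditioning on $\cF_m$.

With $Z^n_t=(X^n_t,\varphi^n(t,X^n_t))^\top$, the estimate of \cite{stz} is $\theta_m=\Pi_\Theta(\hat\theta_m,V_m)$, where
\begin{equation}\label{eq:estimator}
V_m^{-1}=V_0^{-1}+\sum_{n=1}^m\int_0^1\frac{Z^n_t(Z^n_t)^\top}{\bar\sigma_t^2}\,\d t,\qquad
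\hat\theta_m=\Big(\theta_0V_0^{-1}+\sum_{n=1}^m\int_0^1\frac{(Z^n_t)^\top}{\bar\sigma_t^2}\,\d X^n_t\Big)V_m .
\end{equation}

\begin{Assumption}\label{H2}
The set $\Theta$ is compact, $\theta^\star\in\operatorname{int}\Theta$, $\theta_0\in\Theta$, and $V_0$ is symmetric positive definite. The measurable map $\Pi_\Theta$ fixes the points of $\Theta$ and sends all other points to $\partial\Theta$.
\end{Assumption}

Both truncations suggested in \cite{stz}, orthogonal projection and maximisation of the posterior over $\Theta$, have this property. The regret is
\[
\Reg(N)=\sum_{m=1}^N\big(J^{\theta^\star}(\varphi^m)-J^{\theta^\star}(\phi^{\theta^\star})\big),
\]
where $J^{\theta^\star}(\varphi^m)$ is the expected cost of episode $m$ given $\cF_{m-1}$ and $\xi^m$.

\paragraph{The two algorithms.}
Both start from $\phi^1=\phi^{\theta_0}$ and $\tau_1=\varrho_0$. The updates derived in \cite[Section 2.2]{stz} then take the following form.

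\begin{Algorithm}[Exploration reward]\label{alg:1}
Set $\phi^{m+1}=\phi^{\theta_m}$ and $\tau_{m+1}=\varrho_m$.
\end{Algorithm}

\begin{Algorithm}[Proximal policy update]\label{alg:2}
Set $\tau_{m+1}^{-1}=\tau_m^{-1}+\varrho_m^{-1}$ and $\phi^{m+1}=(1-h_m)\phi^m+h_m\phi^{\theta_m}$, where $h_m=\tau_{m+1}/\varrho_m=1-\tau_{m+1}/\tau_m$.
\end{Algorithm}

For Algorithm \ref{alg:1} we fix $\bar\varrho<\infty$ and call a schedule \emph{admissible} if each $\varrho_m$ is $\cF_m$-measurable with values in $[0,\bar\varrho]$. Our constants for this algorithm depend only on the coefficients, $\Theta$, $\theta_0$, $V_0$, $\theta^\star$ and $\bar\varrho$. For Algorithm \ref{alg:2} they may also depend on the schedule. They never depend on the grids, and no bound on the mesh size is needed.

\subsection{Uninformative parameters}

Let $\iota(t,x)=x$. We call $\theta^\circ=(A^\circ,B^\circ)$ \emph{uninformative} if $\phi^{\theta^\circ}=\kappa\iota$ for a constant $\kappa$. Let $X^\circ$ be the optimal state process for $\theta^\circ$. On affine policies we use the inner product
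\[
\la\psi,\psi'\ra=\sE\int_0^1\bar\sigma_t^{-2}\,\psi(t,X^\circ_t)\,\psi'(t,X^\circ_t)\,\d t
\]
and its norm $\|\cdot\|$.

\begin{Assumption}\label{H3}
There are an uninformative $\theta^\circ\in\operatorname{int}\Theta$ and $c>0$ such that $\inf_{\mu\in\sR}\|\phi^\theta-\mu\iota\|\ge c|\theta-\theta^\circ|$ for all $\theta\in\Theta$.
\end{Assumption}

By compactness, (H.\ref{H3}) holds if $\theta^\circ$ is the only uninformative parameter in $\Theta$ and $\partial_A\phi^{\theta^\circ}$, $\partial_B\phi^{\theta^\circ}$, $\iota$ are linearly independent. For a small ball $\Theta$ around $\theta^\circ$, the linear independence suffices. Our upper bound at $\theta^\circ$ uses one more condition.

\begin{Assumption}\label{H4}
$\la\partial_A\phi^{\theta^\circ},\iota\ra=\la\partial_B\phi^{\theta^\circ},\iota\ra=0$.
\end{Assumption}

\begin{Example}\label{ex:1}
Let $x_0=0$, $\bar\sigma=1$, $f(t,x,u)=u^2+2u$ and $g(x)=-2x$. By \eqref{eq:riccati},
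\[
\phi^\theta(t,x)=Be^{A(1-t)}-1 .
\]
The only uninformative parameter is $\theta^\circ=(0,1)$, with $\kappa=0$ and $X^\circ=W$. The derivatives of $\phi^\theta$ at $\theta^\circ$ are $1-t$ and $1$, and every policy that does not depend on $x$ is orthogonal to $\iota$. So (H.\ref{H3}) and (H.\ref{H4}) hold for every compact $\Theta$ with $\theta^\circ$ in its interior.
\end{Example}

\begin{Example}\label{ex:2}
The costs can also be strongly convex. Let $\beta\in(1,3)$ solve $(1-e^{-\beta})\sinh\beta=\beta^2$, and let $q=\beta/(1-e^{-\beta})$. Take $x_0=1$, $\bar\sigma^2=2\beta$, $f(t,x,u)=x^2+u^2+2qu$ and $g(x)=(x^2-2qx)/\beta$. Then (H.\ref{H3}) and (H.\ref{H4}) hold on a small ball around $\theta^\circ=(0,\beta)$; see Appendix \ref{app}.
\end{Example}

\subsection{Regret as a function of the regularising weight}

The first theorem gives a barrier that no schedule of the exploration reward can cross.

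\begin{Theorem}\label{thm:lower}
Suppose (H.\ref{H1})--(H.\ref{H3}) hold and $\theta^\star=\theta^\circ$. Then, uniformly over admissible schedules, Algorithm \ref{alg:1} satisfies
\[
\sE[\Reg(N)]\gtrsim N^{5/12}\qquad\text{and}\qquad\Reg(N)\gtrsim L_N\ge N^{1/3},
\]
with $L_N$ defined in \eqref{eq:L}.
\end{Theorem}

The second theorem identifies the regret and shows that both exponents are attained.

\begin{Theorem}\label{thm:exact}
Suppose (H.\ref{H1})--(H.\ref{H3}) hold, and run Algorithm \ref{alg:1} with an admissible schedule.
\begin{enumerate}[(1)]
\item If $\theta^\star\ne\theta^\circ$, then $1+\sE[\Reg(N)]\approx1+\sum_{m<N}\sE[\varrho_m]$.
\item If $\theta^\star=\theta^\circ$, (H.\ref{H4}) holds, and the schedule is deterministic and nonincreasing, then
\[
\sE[\Reg(N)]\approx L_N+N^{1/4}L_N^{1/2}.
\]
Moreover, for some $C$, with probability tending to one, $(\ln N)^{-C}L_N\le\Reg(N)\le(\ln N)^CL_N$.
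\end{enumerate}
\end{Theorem}

For $\varrho_m=\varrho_0(m+1)^{-\alpha}$, Theorem \ref{thm:exact} gives the following orders.
\begin{center}
\begin{tabular}{lccc}
\toprule
& expected, $\theta^\star\neq\theta^\circ$ & typical, $\theta^\star=\theta^\circ$ & expected, $\theta^\star=\theta^\circ$\\
\midrule
$0\le\alpha\le1/2$ & $N^{1-\alpha}$ & $N^{1-\alpha}$ & $N^{1-\alpha}$\\
$1/2\le\alpha\le1$ & $N^{1-\alpha}$ & $N^{(2-\alpha)/3}$ & $N^{(7-2\alpha)/12}$\\
$\alpha\ge1$, or $\varrho\equiv0$ & $1$ & $N^{1/3}$ & $N^{5/12}$\\
\bottomrule
\end{tabular}
\end{center}
The schedule of \cite{stz} corresponds to $\alpha=1/2$. In these models, every $\alpha>1/2$ is polynomially better at every fixed parameter.

The third theorem shows that the proximal update behaves differently. As in the analysis of \cite{stz}, its weights increase.

\begin{Theorem}\label{thm:prox}
Consider Example \ref{ex:1} under (H.\ref{H2}), with $\theta^\star=\theta^\circ$. Let $\varrho_0>0$, and let $(\varrho_m)_{m\ge1}$ be deterministic and nondecreasing, with $\varrho_m\ge cm^\gamma$ for some $c,\gamma>0$. Then there is $C$ such that, for infinitely many $N$, Algorithm \ref{alg:2} satisfies
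\[
\sP\big(\Reg(N)\ge(\ln N)^{-C}\sqrt N\big)\ge1-\frac1{\ln N}
\qquad\text{and}\qquad\sE[\Reg(N)]\ge(\ln N)^{-C}\sqrt N .
\]
If $\varrho_m=cm^\gamma\ln^\beta(m+1)$ for $m\geq 1$, with $\gamma>0$ and $\beta\ge0$, these bounds hold for all large $N$.
\end{Theorem}

For $\alpha\in(1/2,1)$, the weights $\varrho_m=m^{1-\alpha}$ give Algorithm \ref{alg:2} a temperature of order $m^{-\alpha}$. Thus, with the same amount of noise, the exploration reward has expected regret $N^{(7-2\alpha)/12}$ and the proximal update has at least $\sqrt N$.

\paragraph{Where the exponents come from.}
The following heuristic is not used in the proofs. At $\theta^\circ$, the regret $D$ accumulated so far is comparable to the information on $B$. The error in $B$ is about $\mathsf B_D/D$, for a Brownian motion $\mathsf B$. Episode $m$ adds about $\chi^2+(\mathsf B_D/D)^2$ to $D$. Here $\chi^2=\varrho_m+1/m$ collects the injected noise and the error in the closed-loop drift. So $D$ stalls when $\mathsf B$ is near zero.

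The local time of $\mathsf B$ up to time $L$ is of order $\sqrt L$. Reaching $D=L$ therefore takes about
\[
\int_0^L\frac{\d j}{\chi^2+\mathsf B_j^2/j^2}\sim\frac{L^{3/2}}{\chi}
\]
episodes, and $N$ episodes typically lead to $L=(N\chi)^{2/3}\ge N^{1/3}$. However, with probability about $(L/\sqrt N)^{1/2}$, the path $\mathsf B$ has no zero in $[L,\sqrt N]$, and then $D$ grows to $\sqrt N$. This rare event contributes $N^{1/4}L^{1/2}\ge N^{5/12}$ to the mean.

Under Algorithm \ref{alg:2} the policy lags behind the estimate. It is still wrong when $\mathsf B$ crosses zero, so $D$ does not stall.

\subsection{Discussions}

\paragraph{Fixed parameters and minimax bounds.}
As in \cite{stz}, the parameter is fixed and $N$ grows. The constants in Theorem \ref{thm:exact}(1) are not uniform as $\theta^\star\to\theta^\circ$, so there is no conflict with local minimax bounds of order $\sqrt N$. Our lower bounds concern the two algorithms under varying schedules, not arbitrary learning algorithms.

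\paragraph{Scope of the assumptions.}
Condition (H.\ref{H3}) concerns costs for which an uninformative parameter exists and is isolated. It excludes models with a curve of such parameters. Without (H.\ref{H4}) we prove only the lower bound at $\theta^\circ$, and the true exponent may then be larger. We have not optimised the logarithmic factors.

\section{Analysis of the estimator}\label{sec:est}

From now on (H.\ref{H1})--(H.\ref{H3}) are in force.

\subsection{Analysis of randomised policies}

We first collect some standard inequalities. Short proofs are in Appendix \ref{app}.

\begin{Lemma}\label{lem:tools}
Let $\delta\in(0,1)$.
\begin{enumerate}[(1)]
\item Let $\Xi$ be the squared $L^2([0,1])$-norm of a Gaussian process, or a conditional expectation of such a variable. Then for all $k\in\sN$,
\[
\sE[\Xi^k]\le(2k\,\sE\Xi)^k,\qquad\sP(\Xi>2ek\,\sE\Xi)\le e^{-k},\qquad\sP(\Xi\ge\tfrac12\sE\Xi)\ge\tfrac1{64}.
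\]
\item Let $\Xi_m\ge0$ be adapted, with $\sE_{m-1}[\Xi_m^2]\le C\,\sE_{m-1}[\Xi_m]<\infty$. With probability at least $1-\delta$, for all $n$, $\sum_{m\le n}\sE_{m-1}[\Xi_m]\le2\sum_{m\le n}\Xi_m+2C\ln(1/\delta)$.
\item Let $Y$ be a continuous local martingale with $Y_0=0$. With probability at least $1-\delta$, for all $s$, $Y_s^2\le(1+\la Y\ra_s)\ln\big((1+\la Y\ra_s)/\delta^2\big)$.
\item Let $Y$ be a continuous martingale with $Y_0$ deterministic. Then $\sP(\la Y\ra_n\ge y)\le2\,\sE|Y_n|/\sqrt y$ for all $y>0$.
\end{enumerate}
\end{Lemma}

The next setting covers both algorithms.

\begin{Setting}\label{set}
The affine policy $\phi^m$ and the temperature $\tau_m$ are $\cF_{m-1}$-measurable. The temperatures and the coefficients of the policies are uniformly bounded. Moreover, $\inf_\mu\|\phi^m-\mu\iota\|\ge c\|\phi^m-\kappa\iota\|$. We put
\[
d_m=\big(\|\phi^m-\kappa\iota\|^2+\tau_m\big)^{1/2}\le C,\qquad\Sigma_n=1+\sum_{m=1}^nd_m .
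\]
\end{Setting}

Algorithm \ref{alg:1} satisfies Setting \ref{set}, by (H.\ref{H3}) and the smoothness of $\phi^\theta$, and it has $d_{m+1}\asymp|\theta_m-\theta^\circ|+\sqrt{\varrho_m}$. Algorithm \ref{alg:2} satisfies it in Example \ref{ex:1}, where $\kappa=0$ and $\phi^m\perp\iota$.

\begin{Lemma}\label{lem:episode}
In Setting \ref{set}, every $\cF_{m-1}$-measurable affine policy $\psi$ satisfies
\[
\sE_{m-1}\int_0^1\big(\psi(t,X^m_t)+\lambda^m_t\xi^m_t\big)^2\,\d t\asymp\|\psi\|^2+\tau_m .
\]
Moreover $\sE_{m-1}\int_0^1(X^m_t)^2\,\d t\asymp1$.
\end{Lemma}

\begin{proof}
Write $\psi(t,x)=\psi^1_t(x-x_0)+\psi^0_t$, and let $\mathcal E_t$ be the conditional mean of the first integrand. Solving the linear state equation shows that $\sE_{m-1}(X^m_t-x_0)^2\le Ct$, and that $X^m_t$ has variance at least $ct$ given $\cF_{m-1}$ and $\xi^m$. This proves the last claim. It also gives
\[
\sE_{m-1}\big(\psi^1_t(X^m_t-x_0)\big)^2\le Ct(\psi^1_t)^2\le C\mathcal E_t .
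\]
Since $\sE_{m-1}(\psi^0_t+\lambda^m_t\xi^m_t)^2=(\psi^0_t)^2+(\lambda^m_t)^2$, the triangle inequality yields $\mathcal E_t\asymp t(\psi^1_t)^2+(\psi^0_t)^2+(\lambda^m_t)^2$. The same argument for $X^\circ$, without injected noise, gives $\|\psi\|^2\asymp\int_0^1(t(\psi^1_t)^2+(\psi^0_t)^2)\,\d t$.
\end{proof}

By It\^o's formula and \eqref{eq:riccati}, the usual completion of squares gives
\begin{equation}\label{eq:square}
J^{\theta^\star}(\varphi^m)-J^{\theta^\star}(\phi^{\theta^\star})=\sE\Big[\int_0^1R_t\,(\varphi^m-\phi^{\theta^\star})^2(t,X^m_t)\,\d t\,\Big|\,\cF_{m-1},\xi^m\Big].
\end{equation}
Hence, by Lemma \ref{lem:episode},
\begin{equation}\label{eq:regret}
\sE[\Reg(N)]\asymp\sum_{m=1}^N\sE\big[\|\phi^m-\phi^{\theta^\star}\|^2+\tau_m\big].
\end{equation}

\paragraph{Change of coordinates.}
We place the episodes end to end, so that episode $m$ occupies the times $s=m-1+t$, $t\in[0,1]$. Let $W$ be the concatenated Brownian motion, in the filtration that reveals $\xi^m$ at the start of episode $m$. Put
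\[
z_s=X^m_t/\bar\sigma_t,\qquad v_s=\big(\varphi^m(t,X^m_t)-\kappa X^m_t\big)/\bar\sigma_t .
\]
Then $\d X^m_t/\bar\sigma_t=((A^\star+\kappa B^\star)z_s+B^\star v_s)\,\d s+\d W_s$. We give a parameter $\theta$ the coordinates
\[
a=A+\kappa B-(A^\circ+\kappa B^\circ),\qquad b=B-B^\circ .
\]
Let $(a^\star,b^\star)$ be the coordinates of $\theta^\star$. Let $(a_s,b_s)$ be those of the untruncated estimate \eqref{eq:estimator} computed from the data up to time $s$. Then
\begin{equation}\label{eq:normal}
\begin{pmatrix}H_s&G_s\\G_s&D_s\end{pmatrix}\begin{pmatrix}a_s-a^\star\\b_s-b^\star\end{pmatrix}=\begin{pmatrix}U_s\\\cM_s\end{pmatrix},
\end{equation}
where
\[
\d H=z^2\,\d s,\quad\d G=zv\,\d s,\quad\d D=v^2\,\d s,\quad\d U=z\,\d W,\quad\d\cM=v\,\d W .
\]
All initial values are deterministic, and the initial matrix is positive definite. Define
\[
r=G/H,\qquad I=D-G^2/H,\qquad\eps=U/H,\qquad w=v-rz .
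\]
Elimination in \eqref{eq:normal} gives
\begin{equation}\label{eq:elim}
(a-a^\star)+r(b-b^\star)=\eps,\qquad I(b-b^\star)=\cM-G\eps=\cM-rU .
\end{equation}
Since $\d r=(zw/H)\,\d s$, we obtain
\begin{equation}\label{eq:dY}
\d I=w^2\,\d s,\qquad\d(Ib)=w\big(\d W+(b^\star w-\eps z)\,\d s\big).
\end{equation}

\begin{Proposition}\label{prop:basic}
The following hold in Setting \ref{set}.
\begin{enumerate}[(1)]
\item $\sP_{m-1}(H_m-H_{m-1}\ge c)\ge c$ and $\sP_{m-1}(I_m-I_{m-1}\ge cd_m^2)\ge c$.
\item $H_m-H_{m-1}\lesssim1$ and $D_m-D_{m-1}\lesssim d_m^2$. Moreover,
\[
H_n\approx n+1,\qquad I_n\approx D_n\approx1+\sum_{m\le n}d_m^2,\qquad|G_n|\lesssim\Sigma_n .
\]
\item $|\cM_n|\lesssim D_n^{1/2}$, $\ |\eps_s|\lesssim(s+1)^{-1/2}$, $\ |b_n-b^\star|\lesssim D_n^{-1/2}$, and $|a_n-a^\star|\lesssim(n+1)^{-1/2}$.
\item If $\theta^\star=\theta^\circ$, then $1+\Reg(N)\approx D_N$ and $1+\sE[\Reg(N)]\asymp\sE[D_N]$.
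\end{enumerate}
\end{Proposition}

\begin{proof}
Given $\cF_{m-1}$, the pair $(z,v)$ is Gaussian on episode $m$. So Lemma \ref{lem:tools}(1) applies conditionally.

(1) The claim for $H$ follows from Lemmas \ref{lem:tools}(1) and \ref{lem:episode}. Let $\Xi=\int_{m-1}^m(v-r_{m-1}z)^2\,\d s$. A direct computation and the Cauchy--Schwarz inequality give
\[
I_m-I_{m-1}=\Xi-\frac1{H_m}\Big(\int_{m-1}^mz(v-r_{m-1}z)\,\d s\Big)^2\ge\frac{H_{m-1}}{H_m}\,\Xi\ge\frac{H_0\,\Xi}{H_0+H_m-H_{m-1}} .
\]
Lemma \ref{lem:episode} with $\psi=\phi^m-(\kappa+r_{m-1})\iota$ gives $\sE_{m-1}\Xi\ge cd_m^2$. With conditional probability at least $1/64$ we have $\Xi\ge\frac12\sE_{m-1}\Xi$. By Markov's inequality, $\sP_{m-1}(H_m-H_{m-1}>C)\le1/128$ for large $C$. The claim for $I$ follows.

(2) The bounds on the increments follow from Lemma \ref{lem:tools}(1) with $k=\lceil3\ln N\rceil$. They imply the upper bounds on $H_n$ and on $I_n\le D_n$. By the Cauchy--Schwarz inequality they also give $|G_m-G_{m-1}|\lesssim d_m$. For the lower bounds, apply Lemma \ref{lem:tools}(2) to $\mathbf 1\{H_m-H_{m-1}\ge c\}$ and to $d_m^2\mathbf 1\{I_m-I_{m-1}\ge cd_m^2\}$. The additive logarithm is absorbed because $H_0,I_0>0$.

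(3) Lemma \ref{lem:tools}(3) gives $|U_s|\lesssim H_s^{1/2}$ and $|\cM_s|\lesssim D_s^{1/2}$. Now use \eqref{eq:elim}, item (2) and $G^2\le HD$.

(4) By Lemma \ref{lem:episode}, the variable \eqref{eq:square} has mean $\asymp d_m^2$ given $\cF_{m-1}$, as does $D_m-D_{m-1}$. This proves the second claim. The first follows from Lemma \ref{lem:tools}(1), (2) and item (2).
\end{proof}

By the Burkholder--Davis--Gundy inequality and Lemma \ref{lem:tools}(1),
\begin{equation}\label{eq:moments}
\sE_{m-1}|\cM_m-\cM_{m-1}|^k\le Cd_m^k\quad(1\le k\le8),\qquad\sE[D_N^2]+\sE\big[\sup_{s\le N}\cM_s^4\big]\le CN^2 .
\end{equation}
An event of probability $CN^{-2}$ contributes at most a constant to the mean of a variable whose second moment is $\cO(N^2)$. We use this without further comment when taking expectations in bounds stated with $\lesssim$.

For Algorithm \ref{alg:1}, (H.\ref{H2}) and $\theta^\circ\in\operatorname{int}\Theta$ give $|\theta_m-\theta^\circ|\asymp\min(|a_m|+|b_m|,1)$. Since $|a_m|+|b_m|\lesssim1$ by Proposition \ref{prop:basic}(3),
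\begin{equation}\label{eq:d}
d_{m+1}\approx|a_m|+|b_m|+\sqrt{\varrho_m}.
\end{equation}

Orthogonality improves the bound on $G$.

\begin{Lemma}\label{lem:orth}
Let $\theta^\star=\theta^\circ$. For Algorithm \ref{alg:1} under (H.\ref{H4}), and for Algorithm \ref{alg:2} in Example \ref{ex:1},
\[
|G_n|\lesssim D_n\qquad\text{and}\qquad|b_n-\cM_n/D_n|\lesssim(n+1)^{-1/2}.
\]
\end{Lemma}

\begin{proof}
Let $\psi=\phi^m-\kappa\iota$. Its slope in $x$ is $\cO(d_m)$ uniformly in $t$, and $\la\psi,\iota\ra=\cO(d_m^2)$. For Algorithm \ref{alg:1} this follows from Taylor's formula and (H.\ref{H4}). For Algorithm \ref{alg:2} both quantities vanish.

Drive $X^\circ$ by $W^m$. The difference $\Delta_t=X^m_t-X^\circ_t$ solves $\Delta'=(A^\circ+\kappa B^\circ)\Delta+B^\circ\bar\sigma v$ with $\Delta_0=0$, so $\sE_{m-1}\Delta_t^2\le Cd_m^2$. As $\xi^m$ is centred and independent of $X^\circ$, replacing $X^m$ by $X^\circ$ gives
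\[
\sE_{m-1}[G_m-G_{m-1}]=\la\psi,\iota\ra+\cO(d_m^2)=\cO(d_m^2).
\]
By Lemma \ref{lem:tools}(1) and the Cauchy--Schwarz inequality, $\sE_{m-1}|G_m-G_{m-1}|^k\le(Ckd_m)^k$ for all $k$. Expanding the exponential, we get $\sE_{m-1}e^{\pm c(G_m-G_{m-1})}\le e^{Cd_m^2}$ for small $c$. The maximal inequality for nonnegative supermartingales now gives $|G_n|\lesssim1+\sum_{m\le n}d_m^2\approx D_n$.

The second claim follows from $\cM_n=G_na_n+D_nb_n$ and Proposition \ref{prop:basic}(3).
\end{proof}

\subsection{An occupation estimate}

The next lemma bounds the total length of the steps that a process takes from within a few step lengths of zero. The bound does not deteriorate when the steps are small.

\begin{Lemma}\label{lem:occ}
Let $Y$ be an adapted It\^o process with $\d Y=\sigma(\d W+\mu\,\d s)$ and $\la Y\ra_N\lesssim N$, and put $\Gamma_n=(1+\int_0^n\mu_s^2\,\d s)^{1/2}$. Let $\nu_m\in[0,C]$ be $\cF_{m-1}$-measurable, with $\sP_{m-1}(\la Y\ra_m-\la Y\ra_{m-1}\ge c\nu_m^2)\ge c$. Then, simultaneously for all $\Lambda\ge1$,
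\[
\sum_{m=1}^n\nu_m\,\mathbf 1\{|Y_{m-1}|\le\Lambda\nu_m\}\lesssim(\Lambda+\Gamma_n)\,\Gamma_n\,(1+\la Y\ra_n)^{1/2}.
\]
\end{Lemma}

\begin{proof}
The claim is trivial if $\Lambda>N$ or $\Gamma_n>N$, and it suffices to treat $\Lambda$ equal to a power of two. Terms with $\nu_m\le1/N$ contribute at most $1$. We group the others by the power of two $\ell$ such that $\ell<\nu_m\le2\ell$. Each of $\Lambda$, $\ell$ and the number $\delta$ below ranges over $\cO(\ln N)$ deterministic values. By a union bound, our applications of Lemma \ref{lem:tools}, each with failure probability $N^{-4}$, therefore hold simultaneously. Let
\begin{align*}
\cA_n&=\{m\le n:\ \ell<\nu_m\le2\ell,\ |Y_{m-1}|\le2\Lambda\ell\},\\
\cA'_n&=\{m\in\cA_n:\ \la Y\ra_m-\la Y\ra_{m-1}\ge c\ell^2\}.
\end{align*}
Lemma \ref{lem:tools}(2) gives $|\cA_n|\lesssim1+|\cA'_n|$.

Apply Lemma \ref{lem:tools}(3) to $\ell^{-1}\int_{m-1}^s\sigma\,\d W$, and the Cauchy--Schwarz inequality to the drift. This shows that $|Y_s-Y_{m-1}|\lesssim\Gamma_n\ell$ whenever $m-1\le s\le m\le n$ and $\la Y\ra_s-\la Y\ra_{m-1}\le c\ell^2$. Let $\delta$ be $(\ln N)^C(\Lambda+\Gamma_n)\ell$, for large $C$, rounded up to a power of two. In each episode of $\cA'_n$, the process $Y$ then accumulates quadratic variation $c\ell^2$ before it leaves $[-\delta,\delta]$. Thus
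\[
c\ell^2|\cA'_n|\le\int_0^n\mathbf 1\{|Y_s|\le\delta\}\,\d\la Y\ra_s .
\]

The function $F(y)=(\delta^2+y^2)^{1/2}$ is convex and $1$-Lipschitz, with $F''\ge1/(3\delta)$ on $[-\delta,\delta]$. By It\^o's formula, Lemma \ref{lem:tools}(3) and the Cauchy--Schwarz inequality,
\[
\frac1{6\delta}\int_0^n\mathbf 1\{|Y_s|\le\delta\}\,\d\la Y\ra_s\le|Y_n-Y_0|+\Big|\int_0^nF'(Y_s)\,\d Y_s\Big|\lesssim\Gamma_n(1+\la Y\ra_n)^{1/2}.
\]
Hence $2\ell|\cA_n|\lesssim(\Lambda+\Gamma_n)\Gamma_n(1+\la Y\ra_n)^{1/2}$. Summing over $\ell$ completes the proof.
\end{proof}

We apply the lemma to each coordinate of the estimator. The first application bounds $\sum d_m$ by a power of $\sum d_m^2$, with only logarithmic dependence on the number of terms.

\begin{Proposition}\label{prop:key}
For Algorithm \ref{alg:1} with an admissible schedule, the following hold.
\begin{enumerate}[(1)]
\item $\Sigma_n\lesssim D_n^2$. If $b^\star=0$, then $\Sigma_n\lesssim D_n^{3/2}$.
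\item If $a^\star=0$, then $\Sigma_n\gtrsim\sqrt n+\sum_{m<n}\sqrt{\varrho_m}$.
\item If $\theta^\star=\theta^\circ$, then $D_n\gtrsim L_n$.
\end{enumerate}
\end{Proposition}

\begin{proof}
(1) By \eqref{eq:dY} and Proposition \ref{prop:basic}, Lemma \ref{lem:occ} applies to $Y=Ib$ with $\nu_m=d_m$. Here $\la Y\ra_n\le D_n$. Also $\int_0^N\eps^2z^2\,\d s\lesssim\sum_{m\le N}1/m\lesssim1$, so $\Gamma_n\lesssim1+|b^\star|D_n^{1/2}$. By \eqref{eq:d}, $|Y_{m-1}|\lesssim D_nd_m$ for all $m\le n$. So for $\Lambda=(\ln N)^CD_n$ with $C$ large, all the indicators in Lemma \ref{lem:occ} equal one. This gives $\Sigma_n\lesssim D_n^{3/2}\,\Gamma_n$.

(2) Apply Lemma \ref{lem:occ} to $Y=U$ with $\nu_m=1$ and $\Lambda=1+\frac2n\sum_{m<n}|U_m|$. At least $n/2$ of the indicators equal one, so $n\lesssim\Lambda\sqrt n$. Since $|U_m|=H_m|\eps_m|\lesssim n|\eps_m|$ for $m<n$,
\[
\sqrt n\lesssim\Lambda\lesssim1+\sum_{m<n}|\eps_m| .
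\]
By \eqref{eq:elim} with $a^\star=0$, Proposition \ref{prop:basic} and \eqref{eq:d},
\[
|\eps_m|\le|a_m|+\frac{|G_m|}{H_m}\,|b_m-b^\star|\lesssim d_{m+1}+\frac{\Sigma_m}{m+1}.
\]
Summing gives $\sqrt n\lesssim\Sigma_n$. Finally, $d_{m+1}\ge\sqrt{\varrho_m}$.

(3) Combine (1) and (2) with $D_n\gtrsim\sum_{m\le n}d_m^2\ge\sum_{m<n}\varrho_m$.
\end{proof}

\section{Regret analysis}\label{sec:regret}

\subsection{Lower bound for Algorithm \ref{alg:1}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The bound $\Reg(N)\gtrsim L_N$ follows from Propositions \ref{prop:basic}(4) and \ref{prop:key}(3). Let $n=\lceil N/2\rceil$, and let $L$ be a deterministic number with $n^{1/3}\le L\le L_n$ almost surely. We prove that
\begin{equation}\label{eq:lower}
\sE[D_N]\gtrsim N^{1/4}L^{1/2}.
\end{equation}
The choice $L=n^{1/3}$ is always allowed, and then \eqref{eq:lower} and Proposition \ref{prop:basic}(4) give the theorem.

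Put $\overline\cM=\frac1N\sum_{m=n}^{N-1}|\cM_m|$. By Proposition \ref{prop:key}(3), $\la\cM\ra_n=D_n-D_0\gtrsim L$. Lemma \ref{lem:tools}(4) then gives $\sE|\cM_n|\gtrsim\sqrt L$. Since $|\cM|$ is a submartingale,
\begin{equation}\label{eq:Mlow}
\sE[\overline\cM]\gtrsim\sqrt L .
\end{equation}

On the other hand, $\cM_m=I_mb_m+G_m\eps_m$ by \eqref{eq:elim}. By Proposition \ref{prop:basic} and \eqref{eq:d},
\[
\overline\cM\lesssim\frac{D_N}N\sum_{m\le N}d_m+\frac{\Sigma_N}{\sqrt N}\lesssim\frac{D_N^{3/2}}{\sqrt N}.
\]
The last step uses the Cauchy--Schwarz inequality for the first term and Proposition \ref{prop:key}(1) for the second. We also have $\overline\cM\lesssim D_N^{1/2}$. The geometric mean of the two bounds is $\overline\cM\lesssim N^{-1/4}D_N$. Hence $\sE[\overline\cM]\lesssim1+N^{-1/4}\sE[D_N]$. Together with \eqref{eq:Mlow} and $L\ge n^{1/3}$, this proves \eqref{eq:lower}.
\end{proof}

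\subsection{Exact regret order of Algorithm \ref{alg:1}}

The next proposition matches \eqref{eq:Mlow}. It bounds the expected local time of $\cM$ at zero.

\begin{Proposition}\label{prop:M}
Under the assumptions of Theorem \ref{thm:exact}(2), $\sE|\cM_N|\lesssim L_N^{1/2}$.
\end{Proposition}

\begin{proof}
Write $L=L_N\geq N^{1/3}$ and $\chi_m=(\varrho_m+\frac1{m+1})^{1/2}$. The sequence $\chi_m$ is bounded and nonincreasing, and
\begin{equation}\label{eq:chi}
\sum_{m<N}\chi_m\le2L^{3/2},\qquad\sum_{m<N}\chi_m^2\le CL .
\end{equation}
By \eqref{eq:d}, Proposition \ref{prop:basic}(3) and Lemma \ref{lem:orth},
\begin{equation}\label{eq:dup}
d_{m+1}\lesssim\chi_m+|\cM_m|/D_m .
\end{equation}
Let $\delta_m=\min(L\chi_m,\sqrt L)$ and $F_m(y)=(\delta_m^2+y^2)^{1/2}$, so that $F_{m+1}\le F_m$. Let $\varsigma$ be the first integer $m$ with $D_m\ge L$ or $m=N$. Then $D_\varsigma\lesssim L$ by Proposition \ref{prop:basic}(2). Hence $|\cM_\varsigma|\lesssim\sqrt L$ and $\sE[F_\varsigma(\cM_\varsigma)]\lesssim\sqrt L$.

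For all $y,\Delta\in\sR$,
\begin{equation}\label{eq:taylor}
F_m(y+\Delta)-F_m(y)-F_m'(y)\Delta\le\frac{4\delta_m^2\Delta^2}{F_m(y)^3}+\frac{2^8\Delta^8}{F_m(y)^7}.
\end{equation}
Indeed, if $|\Delta|\le F_m(y)/2$, then $F_m''=\delta_m^2/F_m^3\le8\delta_m^2/F_m(y)^3$ between $y$ and $y+\Delta$. Otherwise the left side is at most $2|\Delta|$, which is at most the last term.

Let $\varsigma\le m<N$ and write $F=F_m(\cM_m)\ge\max(\delta_m,|\cM_m|)$. By \eqref{eq:dup}, $d_{m+1}\lesssim\chi_m+F/L$. Hence
\[
\frac{d_{m+1}}F\lesssim\frac{\chi_m}{\delta_m}+\frac1L\le CN^{-1/6},\qquad
\frac{\delta_m^2d_{m+1}^2}{F^3}\lesssim\frac{\chi_m^2}{\delta_m}+\frac{\delta_m}{L^2}\le\frac{2\chi_m}L+\frac{\chi_m^2}{\sqrt L}.
\]
By \eqref{eq:taylor}, \eqref{eq:moments} and \eqref{eq:chi},
\[
\sum_{m=\varsigma}^{N-1}\sE_m\big[F_m(\cM_{m+1})-F_m(\cM_m)\big]\lesssim\sum_{m<N}\Big(\frac{\chi_m}L+\frac{\chi_m^2}{\sqrt L}+N^{-7/6}\Big)\le C\sqrt L .
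\]
The sum on the left always lies in $[0,CN]$. Since $F_{m+1}\le F_m$, its mean is at least $\sE[F_N(\cM_N)]-\sE[F_\varsigma(\cM_\varsigma)]$. Therefore $\sE|\cM_N|\le\sE[F_N(\cM_N)]\lesssim\sqrt L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
(1) We work outside an event of probability $CN^{-2}$. If $a^\star\ne0$, Proposition \ref{prop:basic}(3) gives $|a_n|\ge|a^\star|/2$ for $(\ln N)^C\le n\le N$. If $a^\star=0$, then $b^\star\ne0$, and Proposition \ref{prop:key} gives $D_n\gtrsim n^{1/4}$. By Proposition \ref{prop:basic}(3) again, $|b_n|\ge|b^\star|/2$ for $(\ln N)^C\le n\le N$.

In both cases $d_{n+1}\ge c$ in this range, so $D_n\gtrsim n+1$ for all $n\le N$. Hence $|\hat\theta_n-\theta^\star|^2\lesssim1/(n+1)$. Since $\theta^\star\in\operatorname{int}\Theta$, we have $|\theta_n-\theta^\star|\le C|\hat\theta_n-\theta^\star|$. Thus $\sum_{m\le N}\|\phi^m-\phi^{\theta^\star}\|^2\lesssim1$, and \eqref{eq:regret} gives the claim.

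(2) For a nonincreasing schedule, $L_{\lceil N/2\rceil}\ge L_N/2$. So both lower bounds follow from Theorem \ref{thm:lower} and from \eqref{eq:lower} with $L=L_{\lceil N/2\rceil}$. By Proposition \ref{prop:M} and Lemma \ref{lem:tools}(4), $\sP(D_N\ge(\ln N)^CL_N)\to0$ for large $C$. With Proposition \ref{prop:basic}(4), this proves the upper bound in probability.

For the mean, let $n\le N$ be the last integer with $D_n\le\sqrt N$. For $m>n$, \eqref{eq:dup} and $|\cM_m|\lesssim D_m^{1/2}$ give $d_{m+1}^2\lesssim\chi_m^2+N^{-1/2}$. Summing the increments of $D$ from time $n$, and using $d_{n+1}\le C$ and \eqref{eq:chi}, we obtain $D_N\lesssim L_N+\sqrt N$. Hence $|\cM_N|\lesssim L_N^{1/2}+N^{1/4}$. By the It\^o isometry and Proposition \ref{prop:M},
\[
\sE[D_N]\le D_0+\sE[\cM_N^2]\lesssim1+\big(L_N^{1/2}+N^{1/4}\big)\,\sE|\cM_N|\lesssim L_N+N^{1/4}L_N^{1/2}.
\]
Proposition \ref{prop:basic}(4) completes the proof.
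\end{proof}

\subsection{Lower bound for Algorithm \ref{alg:2}}

Under the proximal update, the policy error $u$ integrates the estimation error $y$, while the volatility of $y$ is at least proportional to $|u|$. The next lemma says that such a system is unstable, whatever additional noise $\zeta$ is present. It is proved in Appendix \ref{app}.

\begin{Lemma}\label{lem:lyap}
There are $c>0$ and a smooth function $\Phi$ of $\mathbf x=(u,y,\zeta)\in\sR^3\setminus\{0\}$ such that $\Phi(\lambda\mathbf x)=\Phi(\mathbf x)+2\ln\lambda$ for all $\lambda>0$, and
\[
y\,\partial_u\Phi+2(u^2+\zeta^2)\,\partial_y^2\Phi\ge c .
\]
In particular, $|\Phi(\mathbf x)-2\ln|\mathbf x||\le C$ and $|\nabla^k\Phi(\mathbf x)|\le C|\mathbf x|^{-k}$ for $k=1,2,3$.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:prox}]
\emph{Step 1: reduction.}
For infinitely many $N$, either $\tau_N\ge N^{-1/2}$ or $h_N\ge1/(4N)$. Indeed, if $h_m<1/(4m)$ for all large $m$, then $\tau_N=\tau_1\prod_{m<N}(1-h_m)\ge cN^{-1/4}$. For $\varrho_m=cm^\gamma\ln^\beta(m+1)$, one of the alternatives holds for all large $N$. It is the first if $\gamma>1/2$. It is the second if $\gamma\le1/2$, because then $Nh_N\to1-\gamma$.

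If $\tau_N\ge N^{-1/2}$, then $D_N\gtrsim N\tau_N\ge\sqrt N$ and Proposition \ref{prop:basic}(4) gives the result. So assume $h_N\ge1/(4N)$. Decreasing $\gamma$ if necessary, we may take $\gamma<1$, and then $\tau_m\ge cm^{\gamma-1}$. Since the weights are nondecreasing, $h_m$ is nonincreasing and $h_m\le1/m$. From now on $n=\lceil N/2\rceil\le m\le N$.

\emph{Step 2: the recursion.}
The policy $\phi^m$ is a function of $t$ only. Put
\[
u_m=\int_0^1\phi^m(t)\,\d t,\qquad\zeta_m=\Big(\int_0^1(\phi^m(t)-u_m)^2\,\d t+\frac{\tau_m}2\Big)^{1/2}\ge cN^{-1/2}.
\]
Then $\sE_{m-1}(\cM_m-\cM_{m-1})^2=u_m^2+\zeta_m^2\asymp d_m^2$.

We have $D_m\gtrsim m\tau_m\ge cN^\gamma$. By Proposition \ref{prop:basic}(3), the truncation is therefore inactive outside an event of probability $CN^{-2}$. When it is inactive, $\phi^{\theta_m}(t)=(1+b_m)e^{a_m(1-t)}-1=b_m+\cO(|a_m|)$. By Lemma \ref{lem:orth},
\[
\sup_t|\phi^{\theta_m}(t)-\cM_m/D_m|\lesssim N^{-1/2}\le C\zeta_m .
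\]
The update of $\phi^m$, together with $\tau_{m+1}=(1-h_m)\tau_m$ and $h_m\le2/N$, now gives
\begin{equation}\label{eq:rec}
\big|u_{m+1}-u_m-h_m\cM_m/D_m\big|+|\zeta_{m+1}-\zeta_m|\lesssim(|u_m|+\zeta_m)/N .
\end{equation}
Define
\[
\omega_m=\Big(\frac{h_m}{2D_m}\Big)^{2/3},\qquad y_m=2\sqrt{\omega_m}\,\cM_m,\qquad\mathbf x_m=(u_m,y_m,\zeta_m).
\]
Then $\omega_m$ is nonincreasing, $\omega_m\le CN^{-2/3}$, and $h_m\cM_m/D_m=\omega_my_m$.

\emph{Step 3: the drift of $\Phi$.}
We pass from $\mathbf x_m$ to $\mathbf x_{m+1}$ through the points
\[
\mathbf x'_m=(u_{m+1},y_m,\zeta_{m+1}),\qquad\mathbf x''_m=\mathbf x'_m+\big(0,\,2\sqrt{\omega_m}(\cM_{m+1}-\cM_m),\,0\big).
\]
First, \eqref{eq:rec} gives $|\mathbf x'_m-\mathbf x_m-(\omega_my_m,0,0)|\lesssim|\mathbf x_m|/N$. Since $\omega_m^2\le C/N$, Taylor's formula at $\mathbf x'_m$ yields
\[
\big|\Phi(\mathbf x'_m)-\Phi(\mathbf x_m)-\omega_my_m\,\partial_u\Phi(\mathbf x'_m)\big|\lesssim1/N .
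\]

Second, $\mathbf x'_m$ is $\cF_m$-measurable, and $|\mathbf x|^2\ge u_{m+1}^2+\zeta_{m+1}^2$ on the segment from $\mathbf x'_m$ to $\mathbf x''_m$. By Taylor's formula and \eqref{eq:moments},
\[
\sE_m[\Phi(\mathbf x''_m)]-\Phi(\mathbf x'_m)\ge2\omega_m(u_{m+1}^2+\zeta_{m+1}^2)\,\partial_y^2\Phi(\mathbf x'_m)-C\omega_m^{3/2},
\]
where $\omega_m^{3/2}\le C/N$. For the same reason, the martingale difference $\Xi_{m+1}=\Phi(\mathbf x''_m)-\sE_m[\Phi(\mathbf x''_m)]$ has second moment at most $C$.

Third, $\mathbf x_{m+1}$ is obtained from $\mathbf x''_m$ by multiplying the middle coordinate by $(\omega_{m+1}/\omega_m)^{1/2}$. Since $|y\,\partial_y\Phi|\le C$,
\[
|\Phi(\mathbf x_{m+1})-\Phi(\mathbf x''_m)|\le C\ln(\omega_m/\omega_{m+1}).
\]

\emph{Step 4: conclusion.}
Add the three estimates, apply Lemma \ref{lem:lyap} at $\mathbf x'_m$, and sum over $m$. Outside an event of probability $CN^{-2}$,
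\[
c\sum_{m=n}^{N-1}\omega_m+\sum_{m=n}^{N-1}\Xi_{m+1}\le\Phi(\mathbf x_N)-\Phi(\mathbf x_n)+C\ln\frac{\omega_n}{\omega_N}+(\ln N)^C .
\]
We have $|\mathbf x_n|\ge cN^{-1/2}$, $|\mathbf x_N|\lesssim N$, and $\omega_N\ge(8ND_N)^{-2/3}$ with $D_N\lesssim N$. So the right side is bounded by a power of $\ln N$. Taking expectations removes the martingale and gives $N\,\sE[\omega_N]\lesssim1$. Hence
\[
\sE\big[D_N^{-2/3}\big]\lesssim N^{-1/3}.
\]
By Markov's inequality, $\sP(D_N<(\ln N)^{-C}\sqrt N)\le(\ln N)^{-2}$ for large $C$. Proposition \ref{prop:basic}(4) gives the bound in probability. The bound in expectation follows because $\Reg(N)\ge0$.
\end{proof}

\appendix

\section{Proofs of technical lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:tools}]
(1) A Gaussian variable $Z$, centred or not, satisfies $\sE[Z^{2k}]\le(2k\,\sE[Z^2])^k$. Minkowski's and Jensen's inequalities transfer this bound to $\Xi$. The other two claims follow from the inequalities of Markov and Paley--Zygmund.

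(2) Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the process $\exp\big(\sum_{m\le n}(\frac12\sE_{m-1}[\Xi_m]-\Xi_m)/C\big)$ is a supermartingale. Apply the maximal inequality.

(3) This is the mixture bound of \cite{rs}. Integrate $\exp(\lambda Y-\lambda^2\la Y\ra/2)$ against a standard normal law in $\lambda$. The result is the supermartingale $(1+\la Y\ra)^{-1/2}\exp\big(Y^2/(2+2\la Y\ra)\big)$. Apply the maximal inequality.

(4) This is a form of the weak-type inequality of \cite{burk}. It is trivial if $|Y_0|\ge\sqrt y$. Otherwise let $\varsigma$ be the first time at which $|Y|=\sqrt y$. Then $\sP(\varsigma\le n)\le\sE|Y_n|/\sqrt y$, and $\sE\la Y\ra_{\varsigma\wedge n}\le\sE[Y^2_{\varsigma\wedge n}]\le\sqrt y\,\sE|Y_n|$. Conclude by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lyap}]
Let $\cL=y\,\partial_u+2u^2\partial_y^2$. For a constant $\Lambda>0$ chosen below, put
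\[
\mathsf p=u+y,\quad F=\mathsf p^2+u^2,\quad E=F+\Lambda\zeta^2,\quad\mathsf f=F/E,\quad\mathsf g=(\mathsf p^2-u^2)/E .
\]
Then $|\mathsf g|\le\mathsf f\le1$ and $4\mathsf p^2u^2/E^2=\mathsf f^2-\mathsf g^2$. Also $\partial_yE=2\mathsf p$ and $\cL E=2(\mathsf p^2-u^2)+4u^2=2F$. Therefore
\[
\cL\ln E=2\mathsf f-8\mathsf p^2u^2/E^2=2\mathsf f(1-\mathsf f)+2\mathsf g^2 .
\]
This vanishes when $\mathsf f=1$ and $\mathsf g=0$, so we add a multiple of $\mathsf g^2$.

The constants $C,C_0,C_1$ below do not depend on $\Lambda$. The first derivatives of $\mathsf g$ in $(u,y)$ are bounded by $C\sqrt F/E$, and the second derivatives by $C/E$. Hence $|\cL\mathsf g|\le C\mathsf f$. Since $\partial_y\mathsf g=2\mathsf p(1-\mathsf g)/E$,
\[
\cL(\mathsf g^2)=2\mathsf g\,\cL\mathsf g+4(\mathsf f^2-\mathsf g^2)(1-\mathsf g)^2\ge4\mathsf f^2-C|\mathsf g|\mathsf f\ge2\mathsf f^2-C_0\mathsf g^2
\]
for some $C_0\ge2$. Let $c_0=2/C_0$ and $\Phi=\ln E+c_0\mathsf g^2$. Then
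\[
\cL\Phi\ge2\mathsf f(1-\mathsf f)+2c_0\mathsf f^2\ge2c_0\mathsf f .
\]
The same derivative bounds give $E\,\partial_y^2\Phi\ge2-C_1\mathsf f$. As $\zeta^2/E=(1-\mathsf f)/\Lambda$, the choice $\Lambda=2C_1/c_0$ yields
\[
\cL\Phi+2\zeta^2\partial_y^2\Phi\ge2c_0\mathsf f+\frac{4(1-\mathsf f)-2C_1\mathsf f}{\Lambda}=c_0\mathsf f+\frac{4(1-\mathsf f)}\Lambda\ge\min\Big(c_0,\frac4\Lambda\Big).
\]
The scaling property is clear, and it implies the remaining bounds.
\end{proof}

\begin{proof}[Verification of Example \ref{ex:2}]
The function $(1-e^{-\beta})\sinh\beta-\beta^2$ is negative at $1$ and positive at $3$, so $\beta$ exists. At $\theta^\circ=(0,\beta)$, the solution of \eqref{eq:riccati} is $P=1/\beta$ and $\eta=-q/\beta$. Hence $\phi^{\theta^\circ}=-\iota$, $\sE[X^\circ_t]=e^{-\beta t}$ and $\sE[(X^\circ_t)^2]=1$. Differentiating \eqref{eq:riccati} gives
\[
(\partial_A+\partial_B)\phi^{\theta^\circ}=-\frac{x-q}\beta,\qquad\partial_B\phi^{\theta^\circ}=-\frac{e^{-2\beta(1-t)}x-qe^{-\beta(1-t)}}\beta .
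\]
These two policies and $\iota$ are linearly independent. Their inner products with $\iota$ are multiples of
\[
1-\frac{q(1-e^{-\beta})}\beta\qquad\text{and}\qquad\frac{1-e^{-2\beta}}{2\beta}-qe^{-\beta},
\]
respectively. Both vanish by the choice of $q$ and $\beta$.
\end{proof}

\end{document}
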